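\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\VV}{\Omega}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\gw}{\mathfrak{g}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\tg}{\widetilde{\mathfrak{g}}}
\newcommand{\tw}{\widetilde{\mathfrak{w}}}
\newcommand{\we}{\mathfrak{w}_{\mathbf{e}}}
\newcommand{\twe}{\widetilde{\mathfrak{w}}_{\mathbf{e}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}

\title[A short proof of the beta characterization]{A short proof of the characterization of beta distribution on symmetric cones}
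\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Ko\l{}odziejek's independence characterization of generalized beta distributions on an irreducible symmetric cone, for random variables with continuous and strictly positive densities. The underlying functional equation is solved from scratch by two substitutions, each followed by a passage to the limit. Its scalar case is not used. The multiplication algorithms are only required to be continuous and homogeneous of degree one.
\end{abstract}
\maketitle

\section{Introduction}

Beta laws are singled out by an independence property: \emph{for independent non-degenerate $X,Y$ in $(0,1)$, the pair $\bigl(1-XY,\frac{1-X}{1-XY}\bigr)$ has independent components exactly when $X\sim\mathcal{B}(p_1+p_3,p_2)$ and $Y\sim\mathcal{B}(p_3,p_1)$ for some $p_1,p_2,p_3>0$.} Versions with densities are due to Weso\l{}owski \cite{Wes} and to Lajk\'o and M\'esz\'aros \cite{LM}, and the general statement to Seshadri and Weso\l{}owski \cite{SW}.

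Ko\l{}odziejek \cite{KBeta} extended the density version to positive definite matrices and to all irreducible symmetric cones. There the product $xy$ is replaced by $\ww(\xx)\yy$, where $\ww(\xx)$ is a linear automorphism of the cone that sends the unit $\ee$ to $\xx$. Such a map $\ww$ is called a multiplication algorithm, a notion that goes back to \cite{OR,CL}. For matrices, $\ww(\xx)\yy=\xx^{1/2}\cdot\yy\cdot\xx^{1/2}$ is one example, and the Cholesky factor gives another. For two algorithms $\ww$ and $\tw$, the main theorem of \cite{KBeta} (Theorem 3 there) describes the independent $X,Y$ with continuous, strictly positive densities for which
\begin{align}\label{UV}
U=\ee-\ww(X)Y\quad\mbox{and}\quad V=\tw(U)^{-1}(\ee-X)
\end{align}
are independent. It assumes that each algorithm is homogeneous of degree one and differentiable, and that $\xx\mapsto\ww(\xx)^{-1}\ee$ and $\xx\mapsto\tw(\xx)^{-1}\ee$ map the cone onto itself.

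We give a simpler proof of this theorem (Theorem \ref{main} below). The assumptions on the densities and the conclusion are the same. Of the algorithms we require only homogeneity and continuity.

As in \cite{Wes,LM,KBeta}, independence leads to the generalized fundamental equation of information, \eqref{FE} below, and the whole difficulty lies in solving it. In \cite{KBeta} the solution is quoted from \cite[Theorem 3.5]{KInf}, which is the closest earlier work. The solution is made of three logarithmic functions. Two of them are easily found by letting one variable tend to zero. The third is the hard one. In \cite[Lemmas 3.6 and 3.7]{KInf} it is obtained from Maksa's solution of the scalar equation \cite{Maksa}, the surjectivity assumption, a chain of iterated limits, and the solution of a further functional equation.

We replace all of this by one asymptotic identity, \eqref{key}, which we use twice. In a special case it shows that the increments of the remaining unknown functions are invariant under scaling. This invariance cancels the small parameter in the general case, and what is left is a Pexider equation.

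Some ingredients are borrowed. The normalization of the algorithms and the first limit are those of \cite[proof of Theorem 3.5]{KInf}, and Lemma \ref{pexider} is a local form of \cite[Lemma 3.3]{KInf}. Substitutions related to our second one are applied to a different equation in \cite[Lemma 3.6]{KInf}. Rescaling the parameter inside a limit is the basic device of Karamata's theory of regular variation \cite{BGT}. The new point is the double use of \eqref{key}.

Among related results, Hassairi and Regaig \cite{HR} characterized matrix beta laws under further assumptions. Gyotoku \cite{Gy} recently gave a unified treatment of characterizations of this kind for real random variables, based on Bol's bound for the rank of a planar web. Neither result is needed here.

Sections 2 and 3 fix notation. Section 4 contains the proof of the main theorem and its explicit form for the two standard algorithms. Section 5 treats invariant distributions. Thus all three characterizations of \cite{KBeta} (Theorems 3, 6 and 8) are recovered. Numbered statements of \cite{KBeta,KInf} refer to the arXiv versions.

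\section{Preliminaries}

Our reference for symmetric cones is \cite{FK}. Let $\En$ be a simple Euclidean Jordan algebra with unit $\ee$, rank $r$ and Peirce constant $\nu$. Let $\VV$ be the interior of its cone of squares, and put
\[
m=\dim\VV/r=1+(r-1)\nu/2 .
\]
Let $G$ be the identity component of the group of linear automorphisms of $\VV$, and let $K=\{k\in G\colon k\ee=\ee\}$. Elements of $K$ are orthogonal maps.

A \emph{multiplication algorithm} is a map $\ww\colon\VV\to G$ with $\ww(\xx)\ee=\xx$. We write $\gw(\xx)=\ww(\xx)^{-1}$ and $\we=\ww(\ee)\in K$, and likewise $\tg$ and $\twe$ for a second algorithm $\tw$. We call $\ww$ \emph{homogeneous} if $\ww(s\xx)=s\ww(\xx)$ for all $s>0$ and $\xx\in\VV$. By \cite[Proposition III.4.3]{FK}, the determinant of the linear map $\ww(\xx)$ is
\begin{align}\label{Det}
\operatorname{Det}\ww(\xx)=(\det\xx)^{m}.
\end{align}
The unit interval and the triangle are replaced by the open sets
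\[
\DD=\{\xx\in\VV\colon\ee-\xx\in\VV\},\qquad
\DD_0=\{(\xx,\yy)\in\VV^2\colon\ee-\xx-\yy\in\VV\}.
\]
Since $\ub-\ww(\ub)\vb=\ww(\ub)(\ee-\vb)$, the map $\ww(\ub)$ is a bijection from $\DD$ onto $\{\yy\in\VV\colon\ub-\yy\in\VV\}$. In particular, $\ww(\ub)\vb\in\DD$ for $\ub\in\DD\cup\{\ee\}$ and $\vb\in\DD$.

Nothing more is needed for the main theorem. The remaining facts serve only to make the densities explicit in Theorems \ref{explicit} and \ref{invariant}.

Put $\LL(\xx)\yy=\xx\yy$ and $\PP(\xx)=2\LL(\xx)^2-\LL(\xx^2)$. The first standard algorithm is $\ww_1(\xx)=\PP(\xx^{1/2})$, and $\ww_1(\exp\xx)=\exp\LL(\xx)$ for $\xx\in\En$. The Lie algebra of $G$ is the direct sum of $\LL(\En)$, which consists of symmetric operators, and of the space of derivations of $\En$, which are skew-symmetric. Each commutator $[\LL(\xx),\LL(\yy)]$ is a derivation. Every $\xx\in\VV$ equals $\sum_j\lambda_j\cb_j$ for some Jordan frame $(\cb_j)_{j=1}^r$ and some $\lambda_j>0$, and then $\det\xx=\prod_j\lambda_j$. The group $K$ is transitive on primitive idempotents. See \cite[Chapters II--IV]{FK}.

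Now fix a Jordan frame $(\cb_j)_{j=1}^r$. Let $\En(\cb,\lambda)$ be the eigenspace of $\LL(\cb)$ for the eigenvalue $\lambda$, and let $\En_{jk}=\En(\cb_j,\frac12)\cap\En(\cb_k,\frac12)$ for $j<k$. The \emph{triangular group} $\TT$ is generated by the maps $\PP(\sum_j\alpha_j\cb_j)$, $\alpha_j>0$, and by the Frobenius transformations $\exp N$, where
\[
N=\LL(\zz)+2[\LL(\zz),\LL(\cb_j)],\qquad \zz\in\textstyle\bigoplus_{k>j}\En_{jk}.
\]
By the Peirce multiplication rules, $N$ acts as follows:
\begin{align}\label{shift}
\En(\cb_j,1)\longrightarrow\En(\cb_j,\tfrac12)\longrightarrow\En(\cb_j,0)\longrightarrow\{0\}.
\end{align}
The group $\TT$ acts simply transitively on $\VV$. The second standard algorithm $\ww_2$ assigns to $\xx$ the element of $\TT$ that sends $\ee$ to $\xx$. Both $\ww_1$ and $\ww_2$ are continuous, homogeneous, and equal to $\Id$ at $\ee$. For $s\in\RR^r$, the generalized power function $\Delta_s$ is positive and continuous on $\VV$, and
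\begin{align}\label{power}
\Delta_s\Bigl(\sum_j\lambda_j\cb_j\Bigr)=\prod_j\lambda_j^{s_j},\qquad
\Delta_s(\ww_2(\xx)\yy)=\Delta_s(\xx)\Delta_s(\yy).
\end{align}
See \cite[Sections VI.3 and VII.1]{FK}. We identify $p\in\RR$ with $(p,\ldots,p)\in\RR^r$ and call such vectors \emph{scalar}. With this convention $\Delta_p(\xx)=(\det\xx)^p$.

\section{Probability distributions}

Let $\Lambda=\{s\in\RR^r\colon s_j>(j-1)\nu/2,\ j=1,\ldots,r\}$. For $s,s'\in\Lambda$, the \emph{beta-Riesz} law $\mathcal{BR}(s,s')$ has density proportional to
\begin{align}\label{BR}
\Delta_{s-m}(\xx)\,\Delta_{s'-m}(\ee-\xx),\qquad\xx\in\DD.
\end{align}
Scalar parameters $p,q>m-1$ give the \emph{beta} law $\mathcal{B}(p,q)$.

The function \eqref{BR} is integrable only if $s,s'\in\Lambda$. Indeed, its second factor tends to $1$ as $\xx\to0$, so $\Delta_{s-m}$ must be integrable on the part of $\VV$ near $0$. Since $\Delta_{s-m}$ is a homogeneous function, the gamma integral $\int_\VV\exp(-\operatorname{tr}\xx)\Delta_{s-m}(\xx)\,\mathrm{d}\xx$ is then finite, and this happens only for $s\in\Lambda$ \cite[Theorem VII.1.1]{FK}. The substitution $\xx\mapsto\ee-\xx$ gives $s'\in\Lambda$.

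\section{Characterization of generalized beta distribution}

A function $h\colon\VV\to\RR$ is \emph{$\ww$-logarithmic} if
\[
h(\ww(\xx)\yy)=h(\xx)+h(\we\yy),\qquad\xx,\yy\in\VV.
\]
For such a function, and for $s>0$ and $\xx,\yy\in\VV$,
\begin{align}\label{rules}
h(\ee)=0,\qquad h(s\xx)=h(\xx)+h(s\ee),\qquad h(\we\gw(\xx)\yy)=h(\yy)-h(\xx).
\end{align}
Call a triple $(h_1,h_2,h_3)$ \emph{admissible} if $h_1$ and $h_3$ are $\ww$-logarithmic, and $h_1$ and $h_2$ are $\tw$-logarithmic. The generalized beta densities of \cite{KBeta} are given on $\DD$ by
\begin{align}\label{dens}\begin{split}
f_X(\xx)&=c_X(\det\xx)^{m}\exp\{h_1(\xx)+h_3(\xx)+h_2(\ee-\xx)\},\\
f_Y(\xx)&=c_Y\exp\{h_3(\we\xx)+h_1(\ee-\we\xx)\},
\end{split}\end{align}
where the triple is admissible and $c_X,c_Y>0$. The multiplicative functions $i,f,h$ of \cite{KBeta} are $\exp h_1,\exp h_2,\exp h_3$.

Let the algorithms be Borel measurable, and let $X,Y$ be independent with arbitrary densities $f_X,f_Y$ on $\DD$. By \eqref{UV},
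\[
(\ee-X,\ \ww(X)Y)=(\tw(U)V,\ \ee-U).
\]
For fixed $X$ the left side depends on $Y$ through an invertible linear map. The same holds for the right side and $V$ when $U$ is fixed. So, by Fubini's theorem and \eqref{Det}, this random pair has the density
\begin{align}\label{rho}
\rho(\xx,\yy)=\det(\ee-\xx)^{-m}f_X(\ee-\xx)\,f_Y(\gw(\ee-\xx)\yy),\qquad(\xx,\yy)\in\DD_0,
\end{align}
and $(U,V)$ has the density
\begin{align}\label{fUV}
f_{(U,V)}(\ub,\vb)=(\det\ub)^{m}\rho(\tw(\ub)\vb,\ee-\ub),\qquad(\ub,\vb)\in\DD^2.
\end{align}
The direct result, \cite[Theorem 1]{KBeta}, follows at once.

\begin{theorem}\label{direct}
Let $\ww$ and $\tw$ be Borel measurable multiplication algorithms. If $X$ and $Y$ are independent with densities \eqref{dens} for an admissible triple, then $U$ and $V$ in \eqref{UV} are independent.
\end{theorem}
\begin{proof}
We have $\ee-\we\gw(\ee-\xx)\yy=\we\gw(\ee-\xx)(\ee-\xx-\yy)$. Hence \eqref{rules} gives
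\[
\rho(\xx,\yy)=c_Xc_Y\exp\{h_1(\ee-\xx-\yy)+h_2(\xx)+h_3(\yy)\}.
\]
At $(\xx,\yy)=(\tw(\ub)\vb,\ee-\ub)$ the exponent equals
\[
\{h_1(\ub)+h_2(\ub)+h_3(\ee-\ub)\}+\{h_1(\ee-\twe\vb)+h_2(\twe\vb)\},
\]
so \eqref{fUV} factorizes.
\end{proof}

For the converse we need one elementary lemma.

\begin{lemma}\label{pexider}
Let $\ww$ be homogeneous with $\we=\Id$. Suppose that $\varphi,\psi\colon\DD\to\RR$ satisfy
\[
\varphi(\ww(\ub)\vb)=\varphi(\ub)+\psi(\vb),\qquad\ub,\vb\in\DD,
\]
and that $\varphi$ is continuous. Then $\varphi-\psi$ is constant, and $\psi$ extends to a continuous $\ww$-logarithmic function on $\VV$.
\end{lemma}
\begin{proof}
For $0<s<1$ we have $\ww(s\ee)\vb=s\vb=\ww(\vb)(s\ee)$, so $\varphi(s\ee)+\psi(\vb)=\varphi(\vb)+\psi(s\ee)$. Thus $\varphi-\psi$ is constant. It follows that $\psi$ is continuous and that $\psi(\ww(\ub)\vb)=\psi(\ub)+\psi(\vb)$. In particular $\psi(s\vb)=\psi(s\ee)+\psi(\vb)$. Hence, for $\xx\in\VV$, the number $h(\xx)=\psi(s\xx)-\psi(s\ee)$ is the same for all $s\in(0,1)$ with $s\xx\in\DD$. This defines a continuous extension $h$ of $\psi$. For $\xx,\yy\in\VV$ and small $s$,
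\[
h(\ww(\xx)\yy)=\psi(\ww(s\xx)(s\yy))-\psi(s^2\ee)=\psi(s\xx)+\psi(s\yy)-2\psi(s\ee)=h(\xx)+h(\yy).\qedhere
\]
\end{proof}

The next statement is \cite[Theorem 3.5]{KInf} without the surjectivity assumption. Its proof is the core of this paper.

\begin{theorem}[Fundamental equation of information]\label{information}
Let $\ww$ and $\tw$ be multiplication algorithms that are homogeneous and continuous at $\ee$. Let $a,b,c,d\colon\DD\to\RR$ be continuous and satisfy
\begin{align}\label{FE}
a(\xx)+b(\gw(\ee-\xx)\yy)=c(\yy)+d(\tg(\ee-\yy)\xx),\qquad(\xx,\yy)\in\DD_0.
\end{align}
Then there are an admissible triple of continuous functions and constants with $C_1+C_2=C_3+C_4$ such that, on $\DD$,
\begin{align*}
a(\xx)&=h_1(\ee-\xx)+h_2(\xx)+h_3(\ee-\xx)+C_1,\\
b(\xx)&=h_1(\ee-\we\xx)+h_3(\we\xx)+C_2,\\
c(\xx)&=h_1(\ee-\xx)+h_2(\ee-\xx)+h_3(\xx)+C_3,\\
d(\xx)&=h_1(\ee-\twe\xx)+h_2(\twe\xx)+C_4.
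\end{align*}
\end{theorem}
\begin{proof}
Replacing $\ww(\xx)$ by $\ww(\xx)\we^{-1}$ and $b$ by $b\circ\we^{-1}$ preserves the hypotheses and the class of $\ww$-logarithmic functions. The same holds for $\tw$ and $d$. So we assume $\we=\twe=\Id$. By \emph{symmetry} we mean the exchange $(a,b,\ww,\xx)\leftrightarrow(c,d,\tw,\yy)$, which preserves \eqref{FE}. Below $0<t<1$, and all limits and $o(1)$ terms are taken with $\ub$ and $\vb$ fixed.

\smallskip
\emph{Step 1: the side $\xx=0$ of the triangle.}
Let $\ub\in\DD$ and $\vb\in\DD\cup\{\ee\}$. The pair $(\xx,\yy)=(t\tw(\ub)\vb,\ee-\ub)$ lies in $\DD_0$, because $\ee-\xx-\yy=\tw(\ub)(\ee-t\vb)$. As $t\to0$ we have $\gw(\ee-\xx)\to\Id$, so \eqref{FE} gives
\[
\lim_{t\to0}\{a(t\tw(\ub)\vb)-d(t\vb)\}=c(\ee-\ub)-b(\ee-\ub)=:\varphi(\ub).
\]
For $\ub,\vb\in\DD$, subtract this from the same relation for the pair $(\tw(\ub)\vb,\ee)$:
\[
\varphi(\tw(\ub)\vb)-\varphi(\ub)=\lim_{t\to0}\{d(t\vb)-d(t\ee)\}.
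\]
The right side depends on $\vb$ alone. By Lemma \ref{pexider} it extends to a continuous $\tw$-logarithmic function $h_2$, and $\varphi-h_2$ is constant on $\DD$. Symmetry gives a continuous $\ww$-logarithmic function $h_3$. Thus, for $\vb\in\DD$ and some constants $C,C'$,
\begin{gather}
c(\vb)=b(\vb)+h_2(\ee-\vb)+C,\qquad a(\vb)=d(\vb)+h_3(\ee-\vb)+C',\label{ac}\\
\lim_{t\to0}\{b(t\vb)-b(t\ee)\}=h_3(\vb).\label{h3}
\end{gather}
Define continuous functions $\beta$ and $\delta$ on $\DD$, which symmetry exchanges, by
\begin{align}\label{bd}
b(\vb)=h_3(\vb)+\beta(\ee-\vb),\qquad d(\vb)=h_2(\vb)+\delta(\ee-\vb).
\end{align}
Insert \eqref{ac} and \eqref{bd} into \eqref{FE}. By \eqref{rules}, the terms with $h_2$ and $h_3$ add up to $h_2(\xx)+h_3(\yy)$ on each side. With $\zz=\ee-\xx-\yy$, what remains is
\begin{align}\label{reduced}
\delta(\ee-\xx)+\beta(\gw(\ee-\xx)\zz)+C'=\beta(\ee-\yy)+\delta(\tg(\ee-\yy)\zz)+C.
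\end{align}
Also, by \eqref{rules}, relation \eqref{h3} says that
\begin{align}\label{flat}
\beta(\ee-t\vb)=\beta(\ee-t\ee)+o(1),\qquad\vb\in\DD.
\end{align}

\smallskip
\emph{Step 2: the vertex $(\ee,0)$.}
Let $\ub\in\DD\cup\{\ee\}$ and $\vb\in\DD$. In \eqref{reduced} take
\[
\xx=\ee-t\ub,\qquad\yy=\yy_t:=t\ww(\ub)(\ee-\vb),\qquad\zz=t\ww(\ub)\vb.
\]
These three elements lie in $\VV$ and sum to $\ee$. Applying \eqref{flat} to $\beta(\ee-\yy_t)$, we obtain
\begin{align}\label{key}
\beta(\vb)=\delta\bigl(t\,\tg(\ee-\yy_t)\ww(\ub)\vb\bigr)-\delta(t\ub)+\gamma(t)+o(1),\qquad t\to0,
\end{align}
where $\gamma(t)=\beta(\ee-t\ee)+C-C'$ depends on neither $\ub$ nor $\vb$. We use \eqref{key} twice.

\smallskip
\emph{First take $\ub=\ee$.} With $\tau=t/(1-t)$ we have $\ee-\yy_t=(1-t)(\ee+\tau\vb)$. By homogeneity, the first term on the right of \eqref{key} is $F(\tau\vb)$, where $F(\xx)=\delta(\tg(\ee+\xx)\xx)$. The next two terms do not involve $\vb$. Therefore
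\[
\beta(\vb)-\beta(\vb')=\lim_{\tau\to0}\{F(\tau\vb)-F(\tau\vb')\},\qquad\vb,\vb'\in\DD.
\]
This limit does not change when $\vb$ and $\vb'$ are both multiplied by $s\in(0,1)$. Hence $\beta(s\vb)-\beta(s\vb')=\beta(\vb)-\beta(\vb')$, and by symmetry
\begin{align}\label{scale}
\delta(s\vb)-\delta(s\vb')=\delta(\vb)-\delta(\vb'),\qquad\vb,\vb'\in\DD,\quad0<s<1.
\end{align}

\smallskip
\emph{Now take $\ub\in\DD$.} The element $\tg(\ee-\yy_t)\ww(\ub)\vb$ tends to $\ww(\ub)\vb\in\DD$, so it lies in $\DD$ for small $t$. By \eqref{scale} we may delete the factor $t$ in front of both arguments of $\delta$ in \eqref{key}. Continuity of $\delta$ then gives
\[
\beta(\vb)=\delta(\ww(\ub)\vb)-\delta(\ub)+\gamma(t)+o(1).
\]
So $\gamma(t)$ has a finite limit $\gamma_0$, and
\[
\delta(\ww(\ub)\vb)=\delta(\ub)+\beta(\vb)-\gamma_0,\qquad\ub,\vb\in\DD.
\]
By Lemma \ref{pexider} there is a continuous $\ww$-logarithmic function $h_1$ such that $\beta-h_1$ and $\delta-h_1$ are constant on $\DD$. By symmetry, the same holds for some $\tw$-logarithmic function $\widetilde h_1$. Then $h_1-\widetilde h_1$ is constant on $\DD$. Both functions satisfy $h(\xx)=h(s\xx)-h(s\ee)$, and taking $s$ small shows that $h_1=\widetilde h_1$ on $\VV$.

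The triple $(h_1,h_2,h_3)$ is therefore admissible, and \eqref{bd} and \eqref{ac} are the required formulas. Substituting them into \eqref{FE} gives $C_1+C_2=C_3+C_4$.
\end{proof}

\begin{theorem}[Characterization of generalized beta distributions]\label{main}
Let $\ww$ and $\tw$ be continuous homogeneous multiplication algorithms. Let $X$ and $Y$ be independent $\DD$-valued random variables whose densities are continuous and strictly positive on $\DD$. If $U$ and $V$ in \eqref{UV} are independent, then \eqref{dens} holds for an admissible triple of continuous functions.
\end{theorem}
\begin{proof}
The density $q=f_{(U,V)}$ in \eqref{fUV} is continuous and positive on $\DD^2$. By independence,
\[
q(\ub,\vb)\,q(\ub',\vb')=q(\ub,\vb')\,q(\ub',\vb)
\]
almost everywhere on $\DD^4$, hence everywhere. Fixing $\ub'$ and $\vb'$, we get $q(\ub,\vb)=q_1(\ub)q_2(\vb)$ with continuous positive factors. So \eqref{fUV} reads
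\[
\rho(\xx,\yy)=\det(\ee-\yy)^{-m}q_1(\ee-\yy)\,q_2(\tg(\ee-\yy)\xx),\qquad(\xx,\yy)\in\DD_0.
\]
Comparison with \eqref{rho} gives \eqref{FE} for
\begin{align*}
a(\xx)&=\log f_X(\ee-\xx)-m\log\det(\ee-\xx),& b&=\log f_Y,\\
c(\yy)&=\log q_1(\ee-\yy)-m\log\det(\ee-\yy),& d&=\log q_2.
\end{align*}
The formulas for $a$ and $b$ in Theorem \ref{information} are \eqref{dens}.
\end{proof}

This completes the proof of the main theorem. To make \eqref{dens} explicit, one has to know the logarithmic functions. In the cases below they were found in \cite{KCauchy} without any regularity assumption. We need only the continuous ones, for which we include a short argument by standard group theory.

\begin{lemma}\label{logs}
Let $h\colon\VV\to\RR$ be continuous.
\begin{enumerate}
\item If $h$ is $\ww_2$-logarithmic, then $h=\log\Delta_s$ for some $s\in\RR^r$.
\item If $h$ is $\ww_1$-logarithmic, then $h=\kappa\log\det$ for some $\kappa\in\RR$.
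\item The conclusion of {\rm(2)} also holds if $h$ is $\ww$-logarithmic for some multiplication algorithm $\ww$ and $h\circ k=h$ for all $k\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The elements $g\in G$ for which $h\circ g-h$ is constant form a closed subgroup $G_h$. Since $h(\ee)=0$, the constant is $\chi(g)=h(g\ee)$, and $\chi\colon G_h\to\RR$ is a homomorphism.

In cases (1) and (2), the product of $\sum_j\lambda_j\cb_j$ and $\sum_j\mu_j\cb_j$ under the algorithm is $\sum_j\lambda_j\mu_j\cb_j$. Cauchy's equation therefore gives
\begin{align}\label{diag}
h\Bigl(\sum_j\lambda_j\cb_j\Bigr)=\sum_j\kappa(\cb_j)\log\lambda_j,\qquad\mbox{where }\kappa(\cb)=\frac{h(\ee+\cb)}{\log2}.
\end{align}
This holds for the fixed frame in case (1), and for every frame in case (2).

(1) Here $\TT\subset G_h$. By \eqref{power} and \eqref{diag}, after subtracting some $\log\Delta_s$ we may assume that $\chi$ vanishes on all $\PP(\sum_j\alpha_j\cb_j)$. The map $\PP(2\ee-\cb_j)\in\TT$ multiplies the three eigenspaces in \eqref{shift} by $1,2,4$. It thus conjugates the Frobenius transformation $\exp N$ to its square $\exp2N$, which forces $\chi(\exp N)=0$. So $\chi=0$ on $\TT$, and $h=0$ on $\TT\ee=\VV$.

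(2) The Lie algebra of $G_h$ contains $\LL(\En)$, hence all $[\LL(\xx),\LL(\yy)]$. These commutators span the derivations. Indeed, if a derivation $Z$ is orthogonal to all of them for the trace form, then $[Z,\LL(\xx)]=\LL(Z\xx)$ gives
\[
0=\Tr\bigl(Z\,[\LL(\xx),\LL(Z\xx)]\bigr)=\Tr\bigl(\LL(Z\xx)^2\bigr),\qquad\xx\in\En,
\]
so $Z=0$. Hence $G_h=G$. For $k\in K$ we have $\chi(k)=h(\ee)=0$, so $h\circ k=h$. As $K$ is transitive on primitive idempotents, $\kappa(\cb)$ does not depend on $\cb$, and \eqref{diag} gives $h=\kappa\log\det$.

(3) We have $k=\gw(\xx)\ww_1(\xx)\in K$, so
\[
h(\ww_1(\xx)\yy)=h(\ww(\xx)k\yy)=h(\xx)+h(\we k\yy)=h(\xx)+h(\yy).
\]
Now (2) applies.
\end{proof}

The next theorem combines the four cases of \cite[Theorem 6]{KBeta}.

\begin{theorem}[Characterization of beta and beta-Riesz distributions]\label{explicit}
Let $\ww,\tw\in\{\ww_1,\ww_2\}$, let $X$ and $Y$ be as in Theorem \ref{main}, and suppose that $U$ and $V$ are independent. Then there are vectors $s_1,s_2,s_3\in\Lambda$ such that
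\[
X\sim\mathcal{BR}(s_1+s_3,s_2)\quad\mbox{and}\quad Y\sim\mathcal{BR}(s_3,s_1).
\]
If $\ww=\ww_1$, then $s_1$ and $s_3$ are scalar. If $\tw=\ww_1$, then $s_1$ and $s_2$ are scalar. In particular, both laws are beta when $\ww=\tw=\ww_1$.
\end{theorem}
\begin{proof}
By Theorem \ref{main} and Lemma \ref{logs}, \eqref{dens} holds with $h_i=\log\Delta_{s_i-m}$, where $s_i\in\RR^r$ is scalar whenever $h_i$ is $\ww_1$-logarithmic. Thus $f_X$ and $f_Y$ are proportional to \eqref{BR} with parameters $(s_1+s_3,s_2)$ and $(s_3,s_1)$. Both are integrable, so $s_1,s_2,s_3\in\Lambda$ by Section 3.
\end{proof}

\section{Distributions invariant under the group of automorphisms}

If the laws of $X$ and $Y$ are $K$-invariant, only beta laws occur, whichever continuous homogeneous algorithms are used. This recovers \cite[Theorem 8]{KBeta}.

\begin{theorem}[Characterization of beta distribution]\label{invariant}
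Let $\ww$, $\tw$, $X$ and $Y$ be as in Theorem \ref{main}, and suppose that $U$ and $V$ are independent. If $kX\stackrel{d}{=}X$ and $kY\stackrel{d}{=}Y$ for all $k\in K$, then $X\sim\mathcal{B}(p_1+p_3,p_2)$ and $Y\sim\mathcal{B}(p_3,p_1)$ for some $p_1,p_2,p_3>\dim\VV/r-1$.
\end{theorem}
\begin{proof}
The densities $f_X$ and $f_Y$ are continuous, so they are $K$-invariant at every point of $\DD$. In particular, $\we$ may be omitted from \eqref{dens}. By \eqref{rules}, for $\xx\in\VV$,
\begin{gather*}
h_1(\xx)=\lim_{t\to0^+}\log\frac{f_Y(\ee-t\xx)}{f_Y(\ee-t\ee)},\qquad
h_2(\xx)=\lim_{t\to0^+}\log\frac{f_X(\ee-t\xx)}{f_X(\ee-t\ee)},\\
h_3(\xx)=\lim_{t\to0^+}\log\frac{f_Y(t\xx)}{f_Y(t\ee)}.
\end{gather*}
Hence each $h_i$ is $K$-invariant, and Lemma \ref{logs}(3) gives $h_i=(p_i-m)\log\det$ for some $p_i\in\RR$. Then \eqref{dens} gives the stated beta densities, and their integrability forces $p_i>m-1$.
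\end{proof}

\end{document}
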